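# Limits of STIRAP for an inhomogeneously broadened two-photon resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study population transfer in a $\Lambda$ system whose intermediate state decays irreversibly at rate $\Gamma$, when the two-photon detuning has a static distribution. The pulses may have any shape, phase modulation and duration. With bounded Rabi frequencies, the mean error can be made arbitrarily small if and only if the distribution is singular with respect to Lebesgue measure. When only the Stokes field is bounded and the inhomogeneous shift acts on the target level, we determine the minimal error within a factor of two, for every density and all parameter values, by an explicit water-filling formula. In this setting we also obtain a sharp sum rule for the two-photon line. When the total Rabi frequency is bounded by $\Omega_0$, we derive an asymptotic lower bound for narrow lines of any shape. For a hyperbolic secant line with standard deviation $\sigma\to0$, the minimal error is asymptotic to $4\Gamma\sigma/\Omega_0^2$, and STIRAP with mixing angle $\tan\theta=e^{\sigma t}$ is asymptotically optimal among all pulses.

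## I. Introduction

In stimulated Raman adiabatic passage (STIRAP), two overlapping fields carry a quantum system from a state $|1\rangle$ to a state $|3\rangle$ while keeping it out of the decaying state $|2\rangle$ to which both are coupled [1]. The method tolerates errors in the pulse amplitudes and in the one-photon detuning. It is much more sensitive to the two-photon detuning $\delta$. In an ensemble, Doppler, Zeeman or crystal-field shifts give each member its own $\delta$, so no laser frequency is resonant with all of them.

The lossy problem has mostly been optimized at $\delta=0$. Yuan, Koch, Salamon and Tannor [2] solved it for a bounded Stokes field and an unbounded pump. Stefanatos and Paspalakis [3] fixed the total Rabi frequency at $\Omega_0$. Evangelakos, Paspalakis and Stefanatos [4] approximated that problem by the control of a damped spring and identified the reference loss $\pi^2\Gamma/(\Omega_0^2T)$ for duration $T$. They favored robustness indirectly, by requiring a monotone mixing angle. In all these works the error vanishes as $T\to\infty$.

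For $\delta\ne0$, the two-photon line of adiabatic pulses has been studied for a long time [1,5]. The work closest to ours that we know of is that of Ali *et al.* [6]. In a local-response approximation, they express the loss through the mixing angle $\theta$ as $4\Gamma\Omega_0^{-2}\int(\dot\theta^2+\delta^2\sin^2\theta\cos^2\theta)\,dt$. Such estimates do not constrain chirped, composite or far-detuned pulses. Without decay, elaborate pulses do compensate an entire band of detunings in two-level ensembles [7,8]. Bounds of Bode–Fano type [9,10] cover all designs in a class, but concern stationary passive systems.

Here we ask what arbitrary pulses can achieve when decay and broadening are both present. We show that the two together produce an error floor which no increase of the duration removes, and we estimate this floor from both sides. The lower bounds come from an exact operator inequality for the ensemble. The upper bounds come from three pulse constructions.

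Section II formulates the problem and states the results. Section III proves the lower bounds and Sec. IV constructs the pulses. Section V evaluates the formulas for particular lines, and Sec. VI concludes.

## II. The ensemble optimal control problem

Put $g_p=\Omega_p/2$, $g_s=\Omega_s/2$ and $g_0=\Omega_0/2$. The member with two-photon detuning $\delta$ obeys

$$
\begin{aligned}
\dot c_1&=-i\bar g_pc_2,\\
\dot c_2&=-ig_pc_1-(\Gamma/2+i\kappa\delta)c_2-ig_sc_3,\\
\dot c_3&=-i\bar g_sc_2-i\delta c_3,
\end{aligned}\tag{1}
$$

with $c(0)=(1,0,0)$ and $\Gamma,\Omega_0>0$. The fixed real number $\kappa$ allows a proportional shift of level 2, as in Doppler broadening. For $\kappa=0$ only the target level is shifted.

The controls are bounded measurable complex functions on an arbitrary finite interval $[0,T]$, and they do not depend on $\delta$. Real, time-dependent diagonal terms that are independent of $\delta$ can be absorbed in the phases of $g_p,g_s$. We therefore use such terms freely, and all laser detunings and chirps are included.

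The transfer probability $P(\delta)=|c_3(T)|^2$ satisfies

$$
1-P=|c_1(T)|^2+|c_2(T)|^2+\Gamma\int_0^T|c_2|^2dt. \tag{2}
$$

For a probability distribution $\mu$ of detunings, the error is $\varepsilon=\int(1-P)\,d\mu$. Let $\varepsilon_{\rm tot}$ be its infimum over all durations and all pulses with

$$
|\Omega_p|^2+|\Omega_s|^2\le\Omega_0^2. \tag{3}
$$

This class contains the pulses of Refs. [3,4]. Let $\varepsilon_{\rm S}$ be the infimum under the weaker constraint of Ref. [2],

$$
|\Omega_s|\le\Omega_0 . \tag{4}
$$

Since $\varepsilon_{\rm S}\le\varepsilon_{\rm tot}$, every lower bound for $\varepsilon_{\rm S}$ also holds under (3). We write

$$
R=\frac{g_0^2}{\Gamma},\qquad B=2\pi R=\frac{\pi\Omega_0^2}{2\Gamma}.
$$

For a density $\rho$ and $s>0$, define

$$
u(s)=\frac1B\int\log^+\frac{B\rho(\delta)}s\,d\delta,\qquad
v(s)=\frac1{2B}\int\log\Big(1+\frac{B^2\rho(\delta)^2}{s^2}\Big)d\delta,
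$$

$$
E(\rho)=\int_0^\infty\big[u(s)-1+e^{-u(s)}\big]ds. \tag{5}
$$

**Theorem 1.** *Let $\kappa=0$. For every probability density $\rho$ and all $\Omega_0,\Gamma>0$,*

$$
\frac12E(\rho)\le\frac2\pi\int_0^\infty\big[v-\log(1+v)\big]ds\le\varepsilon_{\rm S}(\rho)\le E(\rho). \tag{6}
$$

*Moreover, every pulse obeying (4) satisfies*

$$
\int_{\mathbb R}\log\frac1{1-P(\delta)}\,d\delta\le B, \tag{7}
$$

*and the supremum of $\int P\,d\delta$ over these pulses equals $B$.*

For narrow lines the relevant quantity is the width

$$
w(\rho)=\frac1{4\pi^2}\int_0^\infty\Big[\int\log\Big(1+\frac{\rho(\delta)^2}{s^2}\Big)d\delta\Big]^2ds. \tag{8}
$$

**Theorem 2.** *Fix $\Omega_0,\Gamma,\kappa$ and a probability density $\rho$, and let $\rho_\sigma(\delta)=\rho(\delta/\sigma)/\sigma$. Then*

$$
\liminf_{\sigma\to0}\frac{\Omega_0^2}{4\Gamma\sigma}\,\varepsilon_{\rm tot}(\rho_\sigma)\ge w(\rho). \tag{9}
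$$

*If $\rho$ has mean zero and variance one, the pulses*

$$
\Omega_p=\Omega_0\sin\theta,\qquad\Omega_s=\Omega_0\cos\theta,\qquad\tan\theta=e^{\sigma t}, \tag{10}
$$

*applied on a sufficiently long window centered at $t=0$, have error at most $(1+o(1))\,4\Gamma\sigma/\Omega_0^2$. For $\rho(\delta)=\frac12\operatorname{sech}(\pi\delta/2)$ the two bounds agree:*

$$
\varepsilon_{\rm tot}(\rho_\sigma)=(1+o(1))\frac{4\Gamma\sigma}{\Omega_0^2}.
$$

**Theorem 3.** *For all $\Omega_0,\Gamma>0$ and $\kappa\in\mathbb R$, the following are equivalent: $\varepsilon_{\rm tot}(\mu)=0$; $\varepsilon_{\rm S}(\mu)=0$; $\mu$ is singular with respect to Lebesgue measure.*

## III. Operator mapping and analysis of the losses

Discarding part of the ensemble can only lower $\varepsilon$. The middle integral in (6) and the width (8) converge monotonically when $\rho$ is approximated from below. In this section we may therefore assume that $\rho\ge0$ is bounded and supported in a compact interval $I$. It need not be normalized.

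### A. Bounds on the occupation of the stable levels

We regard each amplitude as a vector in $L^2(I)$. Put

$$
h=\sqrt\rho,\qquad\psi_j(t)=h\,c_j(t,\cdot),\qquad\phi_j(t)=e^{iDt}\psi_j(t),
$$

where $D$ is multiplication by $\delta$. By (2),

$$
L:=\int_0^T\|\psi_2\|^2dt\le\varepsilon/\Gamma .
$$

For a bounded function $f$ on $I$, define

$$
Q[f]=\int_0^\infty e^{-iD\tau}|f\rangle\langle f|e^{iD\tau}d\tau,\qquad Q=Q[h].
$$

By Plancherel's theorem, $Q[f]=2\pi f\,\Pi_+\bar f$. Here functions act by multiplication, and $\Pi_+$ is the Fourier projection of $L^2(\mathbb R)$ onto a half-line. In particular, $0\le Q[f]\le2\pi|f|^2$. Also, $Q[f_n]\to Q[f]$ strongly whenever $f_n\to f$ boundedly in measure.

**Lemma 1.** *For all pulses, as operators on $L^2(I)$,*

$$
\int_0^T|\psi_3\rangle\langle\psi_3|\,dt\le Q+|\kappa|L, \tag{11}
$$

$$
\int_0^T|\phi_1\rangle\langle\phi_1|\,dt\le Q[\phi_3(T)]+2\pi\rho(1-P)+|1-\kappa|L. \tag{12}
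$$

*Proof.* The derivative of $Q[f]$ in the direction $-iDf$ is $-|f\rangle\langle f|$. Indeed, the integrand becomes a total derivative in $\tau$, and its weak limit at infinity vanishes by the Riemann–Lebesgue lemma.

The laser couplings form a Hermitian matrix independent of $\delta$. They therefore cancel in the derivative of $\sum_j|\psi_j\rangle\langle\psi_j|$, and hence in that of $\sum_jQ[\psi_j]$. The same holds for the $\phi_j$. The remaining terms give

$$
\frac d{dt}\sum_jQ[\psi_j]=-\Gamma Q[\psi_2]-|\psi_3\rangle\langle\psi_3|-\kappa|\psi_2\rangle\langle\psi_2|,
$$

$$
\frac d{dt}\sum_jQ[\phi_j]=-\Gamma Q[\phi_2]+|\phi_1\rangle\langle\phi_1|+(1-\kappa)|\phi_2\rangle\langle\phi_2| .
$$

Integrating the first identity and dropping positive operators gives (11). Integrating the second gives (12), because (2) implies

$$
Q[\phi_1(T)]+Q[\phi_2(T)]+\Gamma\int_0^T Q[\phi_2]\,dt\le2\pi\rho(1-P).\qquad\square
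$$

For $\kappa=0$, the right side of (11) depends neither on the pulses nor on $T$. We next find the spectral measure of $Q$ in the vector $h$, using the cyclic permutation argument familiar from the work of Kac and Spitzer [11].

**Lemma 2.** *For every continuous function $F$,*

$$
\langle h,F(Q)h\rangle=\frac1{2\pi}\int d\delta\int_0^{2\pi\rho(\delta)}F(\lambda)\,d\lambda. \tag{13}
$$

*Proof.* First let $\rho$ be smooth and compactly supported, so that $\hat\rho(\tau)=\langle h,e^{-iD\tau}h\rangle$ decays rapidly. Then

$$
\langle h,Q^nh\rangle=\int_{\tau_1,\dots,\tau_n>0}\hat\rho(\tau_1)\hat\rho(\tau_2-\tau_1)\cdots\hat\rho(-\tau_n)\,d^n\tau .
$$

The $n+1$ arguments sum to zero, and the $\tau_j$ are their proper partial sums. For almost every tuple with sum zero, exactly one cyclic shift has all proper partial sums positive: the one starting at the minimum of the partial sums. The integrand is invariant under these shifts.

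The integral is thus $1/(n+1)$ times the unrestricted integral, which is $(2\pi)^n\int\rho^{n+1}$. This proves (13) for polynomials. Bounded approximation of $\rho$ removes the smoothness assumption, and uniform approximation of $F$ finishes the proof. $\square$

For any bounded self-adjoint operator $G$, Eq. (1) also gives

$$
\frac d{dt}\sum_{j=1,2}\langle\psi_j,G\psi_j\rangle
=\big\langle\psi_2,(i\kappa[D,G]-\Gamma G)\psi_2\big\rangle+2\operatorname{Im}\big(g_s\langle\psi_2,G\psi_3\rangle\big), \tag{14}
$$

$$
\frac d{dt}\sum_{j=2,3}\langle\phi_j,G\phi_j\rangle
=\big\langle\phi_2,(i(\kappa-1)[D,G]-\Gamma G)\phi_2\big\rangle+2\operatorname{Im}\big(g_p\langle\phi_2,G\phi_1\rangle\big). \tag{15}
$$

The lower bounds follow from suitable choices of $G$.

### B. Lower bound for an arbitrary line

Let $\kappa=0$ and $|g_s|\le g_0$. Suppose that $G$ has finite rank and that $1-G$ is positive and invertible. Then

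$$
2g_0|\langle\psi_2,G\psi_3\rangle|\le\Gamma\langle\psi_2,(1-G)\psi_2\rangle+R\langle\psi_3,G^2(1-G)^{-1}\psi_3\rangle .
$$

We integrate (14), use $G\le1$ at the final time, and apply (2) and (11). The result is

$$
\varepsilon\ge\langle h,Gh\rangle-R\operatorname{tr}\big[G^2(1-G)^{-1}Q\big]. \tag{16}
$$

We choose $G$ as in the variational formula for the Bures distance [12]. Let $A$ be obtained from $RQ$ by rounding its spectral values up to positive multiples of $1/n$. Then $A\ge RQ$, and the vectors $A^jh$ span a finite-dimensional invariant space $V$. On $V$, define $M>0$ by

$$
A^{1/2}MA^{1/2}=\big(A^2+A^{1/2}|h\rangle\langle h|A^{1/2}\big)^{1/2},
$$

so that $MAM=A+|h\rangle\langle h|$. Take $G=1-M^{-1}$ on $V$ and $G=0$ on $V^\perp$. On $V$ we have

$$
G^2(1-G)^{-1}=M-2+M^{-1},\qquad \operatorname{tr}M^{-1}(A+|h\rangle\langle h|)=\operatorname{tr}MA .
$$

Hence (16) gives $\varepsilon\ge\|h\|^2-2\operatorname{tr}_V(MA-A)$.

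Now use $\sqrt a=\pi^{-1}\int_0^\infty\log(1+a/s^2)\,ds$ and the determinant formula for a rank-one perturbation. They give

$$
\operatorname{tr}_V(MA-A)=\frac1\pi\int_0^\infty\log(1+v_n)\,ds,\qquad v_n(s)=\langle h,A(A^2+s^2)^{-1}h\rangle .
$$

Since $\|h\|^2=\frac2\pi\int_0^\infty v_n\,ds$, we obtain

$$
\varepsilon\ge\frac2\pi\int_0^\infty\big[v_n-\log(1+v_n)\big]ds .
$$

By Lemma 2, $v_n(s)\to v(s)$ as $n\to\infty$. Fatou's lemma proves the second inequality in (6).

The first inequality in (6) follows from $v\ge u$ and from

$$
x-\log(1+x)\ge\frac\pi4\,(x-1+e^{-x}),\qquad x\ge0, \tag{17}
$$

which is proved in the Appendix. Both sides of (17) are increasing in $x$.

### C. Lower bound for narrow lines

Now let $\kappa$ be arbitrary. For $\nu>0$ take the positive trace-class operator

$$
G=\int_0^\infty e^{-\tau(Q+\nu)}|h\rangle\langle h|e^{-\tau(Q+\nu)}d\tau .
$$

It solves $G(Q+\nu)+(Q+\nu)G=|h\rangle\langle h|$, so $\operatorname{tr}G^2Q\le\frac12\langle h,Gh\rangle$. If $\mathsf m$ is the spectral measure in (13), then

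$$
w_\nu:=\langle h,Gh\rangle=\iint\frac{d\mathsf m(\lambda)\,d\mathsf m(\lambda')}{\lambda+\lambda'+2\nu}\ \nearrow\ w(\rho)\qquad(\nu\to0).
$$

To identify the limit with (8), apply (13) to

$$
\frac1{\lambda+\lambda'}=\frac2\pi\int_0^\infty\frac{\lambda\lambda'\,ds}{(\lambda^2+s^2)(\lambda'^2+s^2)} .
$$

Define $J_{p,s}=\int|g_{p,s}|^2\|\psi_2\|^2dt$. The last term of (14) has modulus at most $|g_s|^2\|\psi_2\|^2+\|G\psi_3\|^2$. Integration and (11) therefore give

$$
\tfrac12w_\nu\le\langle h,Gh\rangle-\operatorname{tr}G^2Q\le J_s+\|G\|\varepsilon+C_0L, \tag{18}
$$

where $C_0$ denotes a constant depending only on $G$, $I$ and $\kappa$.

Under (4) we have $J_s\le R\varepsilon$ and $L\le\varepsilon/\Gamma$, while $w_\nu>0$ if $\rho\ne0$. Hence $\varepsilon_{\rm S}(\mu)>0$ whenever $\mu$ has a nonzero absolutely continuous part. This is the necessity statement in Theorem 3.

To prove (9), take $\sigma$ as the unit of frequency. The density is then fixed, $R$ and $g_0$ tend to infinity, and we must show that $\liminf R\varepsilon\ge w(\rho)$. It suffices to consider sequences of pulses with $R\varepsilon$ bounded. Along them $\varepsilon\to0$ and $L\le R\varepsilon/g_0^2\to0$. Thus (18) yields $\liminf J_s\ge w_\nu/2$.

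The pump obeys the same bound. Write $\phi_3(T)=Zk$, where $k=h\sqrt P$ and $Z$ is a function of modulus one. Apply (15) to $ZGZ^*$ and use (12). Since $Z$ commutes with $D$ and $G\ge0$,

$$
\langle k,Gk\rangle\le J_p+\operatorname{tr}G^2\big(Q[k]+2\pi\rho(1-P)\big)+C_0L .
$$

Now $k\to h$ and $\rho(1-P)\to0$ boundedly in measure. The operator in parentheses therefore converges strongly to $Q$. As $G^2$ is trace class, $\liminf J_p\ge w_\nu/2$.

Finally, constraint (3) gives $J_p+J_s\le g_0^2L\le R\varepsilon$. Letting $\nu\to0$ proves (9).

### D. The sum rule

We adapt the analyticity argument behind the Bode–Fano bound [9]. Let $\kappa=0$, and consider

$$
\Psi(\delta)=\big(c_1(T),\,c_2(T),\,\sqrt\Gamma\,c_2(\cdot)\big)\in\mathbb C^2\oplus L^2(0,T).
$$

This function is entire in $\delta$ and has norm at most one in the lower half-plane. On the real axis, $\|\Psi\|^2=1-P$.

At $\delta=-is$, with $s>0$, the norm balance and the equation for $c_3$ give

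$$
F:=1-\|\Psi\|^2=|c_3(T)|^2+2s\|c_3\|_2^2\le2g_0\|c_2\|_2\|c_3\|_2 .
$$

Since $\|c_3\|_2^2\le F/2s$, it follows that $F\le2g_0^2\|c_2\|_2^2/s\le(2R/s)\|\Psi\|^2$. The function $\log\|\Psi\|^2$ is subharmonic and nonpositive in the lower half-plane. Hence

$$
\frac1\pi\int\frac{s}{s^2+\delta^2}\log\frac1{1-P}\,d\delta\le-\log\|\Psi(-is)\|^2\le\log\Big(1+\frac{2R}s\Big).
$$

Multiplying by $\pi s$ and letting $s\to\infty$ proves (7).

## IV. Solutions to the ensemble problem

### A. A counterintuitive pulse pair

Consider the pulses (10), started in $|1\rangle$ at time $-T'$. The Hamiltonian applied to $|1\rangle$ has norm at most $g_0e^{\sigma t}$, and the propagators are contractions. As $T'\to\infty$, the solutions therefore converge uniformly to a solution that differs from $|1\rangle$ by at most $g_0e^{\sigma t}/\sigma$. It suffices to estimate the error of this limiting solution.

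As in Ref. [4], we pass to the dark and bright amplitudes

$$
z=c_1\cos\theta-c_3\sin\theta,\qquad x=c_1\sin\theta+c_3\cos\theta,
$$

and put $y=c_2$. With $f=(\sigma+i\delta)/(2\cosh\sigma t)$, the exact equations are

$$
\dot z=-\bar fx-i\delta z\sin^2\theta,\qquad
\frac d{dt}\binom xy=\mathcal A\binom xy+\binom{fz-i\delta x\cos^2\theta}{-i\kappa\delta y}, \tag{19}
$$

where

$$
\mathcal A=\begin{pmatrix}0&-ig_0\\-ig_0&-\Gamma/2\end{pmatrix},\qquad \|f\|_2^2=\frac{\sigma^2+\delta^2}{2\sigma}.
$$

The matrix $\mathcal A$ describes a damped spring, so $k_0=\int_0^\infty\|e^{\mathcal At}\|dt$ is finite. Let $\delta_0=1/[2k_0(1+|\kappa|)]$. For $|\delta|\le\delta_0$, Young's inequality on each half-line $(-\infty,t]$, together with $|z|\le1$, gives

$$
\|(x,y)\|_2\le2k_0\|f\|_2. \tag{20}
$$

In particular, $x,y\to0$ as $t\to\infty$, and $1-P=\Gamma\|y\|_2^2$.

Set $\delta=\sigma\delta'$ and $\tau=\sigma t$, and let $\sigma\to0$ with $\delta'$ fixed. By (19) and (20), $z$ differs from

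$$
z_0=\exp\Big(-i\delta'\int_{-\infty}^\tau\sin^2\theta\,d\tau'\Big)
$$

by at most $\|f\|_2\|x\|_2=O(\sigma)$. The forcing of the spring, divided by $\sigma$, thus converges in $L^2(d\tau)$ to $\big((1+i\delta')z_0/(2\cosh\tau),\,0\big)$.

In the variable $\tau$, the response kernel of the spring is an approximate identity with integral $-\mathcal A^{-1}$. Therefore $y/\sigma\to(1+i\delta')z_0/(2ig_0\cosh\tau)$ in $L^2(d\tau)$, and

$$
\frac{R}{\sigma}\big[1-P(\sigma\delta')\big]\longrightarrow\frac{1+\delta'^2}2 .
$$

The left side is bounded by a constant times $1+\delta'^2$, uniformly for small $\sigma$. This follows from (20) when $|\delta|\le\delta_0$. Otherwise we simply bound the error by $1\le\delta^2/\delta_0^2$. Dominated convergence now proves the upper bound in Theorem 2.

### B. Selective pulses and singular distributions

The remaining constructions use the lossless two-level ensemble in the interaction picture,

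$$
\dot a=-i\bar qe^{-i\delta t}b,\qquad\dot b=-iqe^{i\delta t}a. \tag{21}
$$

We call $\|q\|_2^2$ the energy of $q$. We write the propagator from $t=-\infty$ as

$$
U=\begin{pmatrix}\alpha&-\bar\beta\\\beta&\bar\alpha\end{pmatrix}.
$$

We need the following classical result of inverse scattering for the Zakharov–Shabat system without bound states [13,14]. Epstein [15] developed its use for minimum-energy pulse design.

> For every real $r\in C_c^\infty(\mathbb R)$ there is a Schwartz function $q$ whose propagator to $t=+\infty$ has $|\beta|^2=p:=r^2/(1+r^2)$, and whose energy satisfies $2\pi\|q\|_2^2=-\int\log(1-p)\,d\delta$.

Suppose that $p$ is supported in $(0,1)$. We call

$$
\eta\,q(\eta(t-t_d))\,e^{-i\omega(t-t_d)}
$$

a *kick* on the interval $(\omega,\omega+\eta)$ with delay $t_d$. Its coefficients are $\alpha((\delta-\omega)/\eta)$ and $e^{i\delta t_d}\beta((\delta-\omega)/\eta)$. Its amplitude and energy are proportional to $\eta$. Outside its interval, its propagator is diagonal.

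**Lemma 3.** *Fix $q$ and a compact interval $I$. For small $\eta$, a finite pulse obeying (3) reproduces a kick on initial states in $\operatorname{span}(|1\rangle,|3\rangle)$, up to diagonal phases. The error is $O(\eta)$, uniformly for $\delta,\omega\in I$.*

*Proof.* A phase modulation reduces the problem to $\omega=0$, with $\delta$ still in a fixed compact set. Put $\tau=\eta t$ and take the row vector

$$
g=(g_p,g_s)=c_*\big((1+\tau^2)^{-1},\,-(1+\tau^2)\bar q(\tau)\big),
$$

with $c_*>0$ small enough for (3). Detune level 2 by $\Delta=c_*^2/\eta$, and shift levels 1 and 3 by $|g_p|^2/\Delta$ and $|g_s|^2/\Delta$.

Let $\xi=(a,e^{-i\delta t}b)^{\mathsf T}$, where $(a,b)$ solves (21) for the kick. The trial state $(c_1,c_3)^{\mathsf T}=\xi$, $c_2=-g\xi/\Delta$ solves the equations for $c_1$ and $c_3$ exactly. Its defect in the equation for $c_2$ is

$$
d=-\Delta^{-1}\Big(\frac d{dt}+\frac\Gamma2+i\kappa\delta\Big)(g\xi).
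$$

Both $d$ and $\dot d$ are $O(\eta/(1+\tau^2))$. Adding $id/\Delta$ to $c_2$ cancels $d$ and leaves defects $O(\eta^2/(1+\tau^2))$ in all three equations. Their integral over $t$ is $O(\eta)$.

The true propagators are contractions, so the true and trial states differ by $O(\eta)$ on any window. The trial value of $c_2$ is also $O(\eta)$. Finally, choose a window outside which the kick has $L^1$ norm at most $\eta$. $\square$

We can now finish the proof of Theorem 3. Let $\mu$ be singular and let $\zeta>0$ be small. Choose a compact Lebesgue null set $K$ with $\mu(K)\ge1-\zeta$, and a profile $p$ with $p\ge1-\zeta$ on $[\zeta,1-\zeta]$.

Take a grid of mesh $\eta$. By averaging over its translates, we may assume that the points within $\zeta\eta$ of the grid have $\mu$-measure at most $2\zeta$. Let $n_\eta$ be the number of cells that meet $K$. These cells lie in the closed $\eta$-neighborhood of $K$, so $\eta n_\eta\to0$.

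Apply one kick to each of these cells. In the ideal sequence, a member in the central part of such a cell is transferred with probability at least $1-\zeta$, since all other kicks act diagonally on it. By Lemma 3, the true sequence differs from the ideal one by $O(\eta n_\eta)$. Thus $\varepsilon_{\rm tot}(\mu)\le4\zeta$, which proves Theorem 3.

### C. Pulses obtained by water-filling

It remains to prove the last inequality in (6). In this subsection $\kappa=0$ and only (4) is imposed. We first use a strong pump to make the decay proportional to the pulse energy spent.

**Lemma 4.** *Let $q\in C_c^\infty(0,\infty)$ with $|q|<g_0$. Let $(a,b)$ start from $(1,0)$ and solve*

$$
\dot a=-i\bar qe^{-i\delta t}b-\frac{|q|^2}{2R}a,\qquad\dot b=-iqe^{i\delta t}a. \tag{22}
$$

*There are pulses obeying (4) whose transfer probabilities converge to the final value of $|b|^2$ for every $\delta$.*

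*Proof.* Take $g_s=g_0$. On levels 1 and 2 use the moving basis

$$
|d\rangle=\sqrt{1-|q/g_0|^2}\,|1\rangle+\frac q{g_0}|2\rangle,\qquad
|e\rangle=-\frac{\bar q}{g_0}|1\rangle+\sqrt{1-|q/g_0|^2}\,|2\rangle .
$$

Let $V(t)$ be the unitary matrix with these columns. Choose the Hermitian part of the Hamiltonian on levels 1 and 2 to be $\Lambda|e\rangle\langle e|+i\dot VV^\dagger$. This is allowed because (4) does not restrict the pump.

In the moving basis, the Hamiltonian is $\Lambda|e\rangle\langle e|$ plus smooth terms independent of $\Lambda$. The amplitudes of $|d\rangle$ and $|3\rangle$ have bounded derivatives. One integration by parts then shows that the amplitude of $|e\rangle$ is $O(1/\Lambda)$.

The remaining two levels have coupling $q$, and $|d\rangle$ decays at rate $\Gamma|q|^2/g_0^2=|q|^2/R$. Letting $\Lambda\to\infty$ gives (22). $\square$

The main difficulty is that a later pulse can return population that an earlier pulse has transferred. The next lemma shows that this can be avoided at no extra energy cost, whatever the present state.

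**Lemma 5.** *Let $\xi=(a,b)$ be continuous on a compact interval $I$, with $|\xi|\le1$. Let $\ell\ge0$ be continuous on $I$. For every $\zeta>0$ and $t_0$ there is $q\in C_c^\infty(t_0,\infty)$, with $|q|<g_0$, such that (21) takes $\xi$ to a state $(a',b')$ with*

$$
\int_I\Big||a'|^2-e^{-\ell}|a|^2\Big|\,d\delta\le\zeta,\qquad\Big|2\pi\|q\|_2^2-\int_I\ell\,d\delta\Big|\le\zeta .
$$

*Proof.* A continuous complex function on an interval can be approximated uniformly by functions without zeros. Since the evolution is unitary, we may assume that the target modulus $a_*=e^{-\ell/2}|a|$ has a minimum $m>0$.

Fix $0<\nu\le m/4$ and a nonzero profile $p\le\nu^2$. We use only kicks on intervals short enough that their amplitude is below $g_0$. For the moment we multiply their propagators as if the kicks did not overlap in time.

We proceed in rounds. If $(a',b')$ is the current state, let $O$ be the open set of interior points of $I$ where $|a'|>a_*$. Choose finitely many disjoint short intervals in $O$, of total length at least $|O|/2$, and apply one kick to each.

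A kick leaves $|a'|$ unchanged outside its interval. Inside, it replaces $a'$ by

$$
\alpha a'\Big(1-e^{-i\delta t_d}\frac{\bar\beta b'}{\alpha a'}\Big). \tag{23}
$$

Here $|a'|>a_*\ge m$ before the kick, so the fraction has modulus at most $1/3$. The new modulus is at least $a_*-2\nu$. Thus

$$
|a'|\ge a_*-2\nu\ge m/2
$$

holds on $I$ after every kick.

Consider $\Phi=\int_I\log|a'|^2d\delta$. The factor $\alpha$ in (23) lowers $\Phi$ by exactly $2\pi$ times the energy of the kick. The contribution of the parenthesis tends to zero as $t_d\to\infty$, by the logarithmic series and the Riemann–Lebesgue lemma. Choose each delay so large that the actual decrease has relative error at most $\nu$.

Each round then lowers $\Phi$ by at least a fixed positive multiple of $|O|$. Since $\Phi$ is bounded below, finitely many rounds bring us to $|O|\le\nu$. At that point $a_*-2\nu\le|a'|\le a_*$ almost everywhere outside $O$, and $m/2\le|a'|\le1$ on $O$. It follows that

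$$
\big\||a'|^2-a_*^2\big\|_{L^1(I)}=O(\nu),\qquad \Phi_{\rm initial}-\Phi_{\rm final}=\int_I\ell\,d\delta+O(\nu),
$$

with constants depending only on $m$ and $|I|$. Hence $2\pi$ times the total energy is $\int_I\ell+O(\nu)$.

To obtain a finite pulse, cut off the $j$th kick smoothly, with $L^1$ error and energy error at most $2^{-j}\nu$. Do this before choosing its delay. Then take the delays large enough that the supports are disjoint, ordered and later than $t_0$. The final state and the total energy change by at most $\nu$. Taking $\nu$ small completes the proof. $\square$

We next restore the decay. For a bounded, compactly supported pulse of energy $W$, we have at every time $t$

$$
\int|\beta(t,\delta)|^2d\delta\le-\int\log|\alpha(t,\delta)|^2d\delta\le2\pi W. \tag{24}
$$

This standard inequality also follows from the argument of Sec. III D, which gives $1-|\alpha(t,-is)|^2\le2W/s$.

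Let $\xi$ solve (22), put $\chi=U^{-1}\xi$, and let $\Pi=\operatorname{diag}(1,0)$. Then

$$
\dot\chi=-\frac{|q|^2}{2R}\,U^\dagger\Pi U\chi,\qquad\|U^\dagger\Pi U-\Pi\|=|\beta| .
$$

Duhamel's formula and (24) show that the lossy evolution maps $(a,b)$ to

$$
U\binom{e^{-W/2R}a}{b}+O(W^{3/2})\qquad\text{in }L^2(I). \tag{25}
$$

The constant depends only on $R$. In particular, it is independent of the duration of the pulse.

We now spend the pulse energy where the remaining population density is largest, as in Koopman's allocation of search effort [16]. First let $\rho$ be continuous and supported in $I$, and put

$$
\ell_s=\log^+(B\rho/s),\qquad N(s)=\int\rho e^{-\ell_s}d\delta=\int\min(\rho,s/B)\,d\delta .
$$

The function $u(s)=B^{-1}\int\ell_s$ decreases continuously and strictly from $\infty$ to $0$ on $(0,B\max\rho]$. Let $s(u)$ be its inverse. Fix $u_*>0$, and set $\tau=u_*/n$ and $s_j=s(j\tau)$.

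Let $\xi_j=(a_j,b_j)$ be the state before stage $j$. Apply Lemma 5 to $(e^{-\tau/2}a_j,b_j)$, with $\ell=\ell_{s_{j+1}}-\ell_{s_j}$ and $\zeta=\tau^2$. Since $\int\ell=B\tau$, the resulting pulse has energy $R\tau+O(\tau^2)$. Run this pulse in the lossy system (22), starting from $\xi_j$. By (25), in $L^1(I)$,

$$
|a_{j+1}|^2=e^{-\tau-\ell}|a_j|^2+O(\tau^{3/2}),
$$

$$
|\xi_{j+1}|^2=|\xi_j|^2-(1-e^{-\tau})|a_j|^2+O(\tau^{3/2}).
$$

The constants do not depend on $j$, so the errors of all $n$ stages add up to $O(\tau^{1/2})$. Hence

$$
\int\rho|a_j|^2d\delta=e^{-j\tau}N(s_j)+O(\tau^{1/2}).
$$

The final error is $\int\rho\,(1-|\xi_n|^2+|a_n|^2)\,d\delta$. We use Lemma 4, let $n\to\infty$, and then let $u_*\to\infty$. This gives

$$
\varepsilon_{\rm S}\le\int_0^\infty e^{-u}N(s(u))\,du=\int_0^\infty\big(1-e^{-u(s)}\big)N'(s)\,ds .
$$

Almost everywhere, $N'(s)=|\{B\rho>s\}|/B=-su'(s)$. Also $su(s)\to0$ as $s\to0$. Integration by parts turns the last integral into $E(\rho)$.

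Finally, both $\varepsilon_{\rm S}$ and $E$ are 1-Lipschitz in $\rho\in L^1$. For $E$, this follows because $x-1+e^{-x}$ is 1-Lipschitz on $[0,\infty)$ and

$$
\int_0^\infty\big|\log^+(x/s)-\log^+(x'/s)\big|\,ds=|x-x'| .
$$

The bound therefore extends to all densities, and (6) is proved.

## V. Application to specific line shapes

*Uniform lines.* Let $\kappa=0$, and let $\rho$ be uniform on a measurable set $K$ of finite positive measure. Define the cooperativity

$$
C=\frac B{|K|}=\frac{\pi\Omega_0^2}{2\Gamma|K|}.
$$

Then $u(s)=C^{-1}\log^+(C/s)$ and $E=1/(1+C)$. Equation (6), together with Jensen's inequality applied to (7), gives

$$
\max\Big\{\frac1{2(1+C)},\,e^{-C}\Big\}\le\varepsilon_{\rm S}\le\frac1{1+C}.
$$

These bounds depend on $K$ only through its measure. The upper bound shows that $\sup\int P\,d\delta\ge B/(1+C)$. Letting $|K|\to\infty$, and using $P\le-\log(1-P)$, proves the last assertion of Theorem 1.

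*Lorentzian lines.* Let $\kappa=0$ and $\rho=\sigma/[\pi(\sigma^2+\delta^2)]$. For $s<B/\pi\sigma$,

$$
u(s)=\frac{4\sigma}B(X-\arctan X),\qquad X^2=\frac{B}{\pi\sigma s}-1,
$$

and $u=0$ otherwise. The integrand of (5) is comparable to $\min(u,u^2)$. Hence

$$
\varepsilon_{\rm S}\asymp\frac\sigma B\log\frac B\sigma\qquad(\sigma/B\to0).
$$

The heavy tails thus cost exactly one logarithmic factor.

*Hyperbolic secant lines.* The density $\rho=\frac12\operatorname{sech}(\pi\delta/2)$ has variance one. We use

$$
\int_{\mathbb R}\log\Big(1+\frac{\sinh^2k}{\cosh^2x}\Big)dx=2k^2 .
$$

Indeed, the $k$-derivative of the integrand is $\tanh(x+k)-\tanh(x-k)$, whose integral is $4k$. With $s=1/(2\sinh k)$, the inner integral in (8) equals $4k^2/\pi$. Integration by parts gives

$$
w=\frac4{\pi^4}\int_0^\infty k^4\,ds=\frac8{\pi^4}\int_0^\infty\frac{k^3\,dk}{\sinh k}=1 .
$$

This completes the proof of Theorem 2.

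*Gaussian lines.* The Mellin–Plancherel formula, applied in $s$, rewrites (8) as

$$
w(\rho)=\frac1{2\pi}\int_{\mathbb R}\frac{\big|\int\rho^{(1+iy)/2}d\delta\big|^2}{(1+y^2)\cosh(\pi y/2)}\,dy
$$

whenever $\sqrt\rho$ is integrable. For the standard Gaussian this gives

$$
w=\sqrt{\frac2\pi}\int_{\mathbb R}\frac{dy}{(1+y^2)^{3/2}\cosh(\pi y/2)}\approx0.976,
$$

where the last value is a numerical quadrature. For a narrow Gaussian line, no pulse obeying (3) can therefore reduce the leading error $4\Gamma\sigma/\Omega_0^2$ by more than about $2.4\%$.

## VI. Conclusion

On two-photon resonance, the loss of STIRAP can be removed by taking more time. We have shown that, with a bounded Stokes field, this remains possible exactly for singular distributions of the two-photon detuning. For a density acting on the target level, with the pump unrestricted, formula (5) gives the remaining error within a factor of two.

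The results also support the use of a monotone mixing angle in Refs. [3,4]. We optimized over all complex pulses of bounded total Rabi frequency, without prescribing their order. For a narrow hyperbolic secant line, a counterintuitive pair of constant total intensity nevertheless attains the optimum to leading order.

The water-filling construction uses very strong pumps and very long sequences, and we have not bounded either. We have not proved its upper bound under constraint (3), and the exact optimum for a general line remains open. Throughout, population that decays from level 2 is counted as lost, so optical pumping in a closed system is not covered.

## Appendix: Proof of inequality (17)

Let $F(x)=x-\log(1+x)-\frac\pi4(x-1+e^{-x})$. Then $F(0)=F'(0)=0$, and $F''$ has the sign of $e^x/(1+x)^2-\pi/4$. This expression decreases on $[0,1]$ and increases afterwards. It is positive at $0$, negative at $1$ and positive at $2.8$. Direct evaluation gives

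$$
F'(2.8)<-0.0007,\qquad0<F'(3)<0.004,\qquad F(3)>0.003 .
$$

Thus $F$ first increases and then decreases on $[0,2.8]$, so its minimum there is at an endpoint. On $[2.8,\infty)$ it is convex, and

$$
F(x)\ge F(3)+F'(3)(x-3)\ge F(3)-0.2\,F'(3)>0 .
$$

Hence $F\ge0$ on $[0,\infty)$.
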